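# Soft Piecewise Stochastic Barrier Functions: Near-Optimal Certificates for All Horizons under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise constant (PWC) stochastic barrier functions (SBFs) can be synthesized by a minimax problem, but the result is optimal only for the chosen partition. This paper extends that problem to *soft* partitions, whose pieces overlap and are derived from the noise. We consider discrete-time systems in fixed dimension $n$ with arbitrary Borel dynamics, an additive Gaussian noise component of standard deviation $\sigma>0$, and a Borel safe set inside a cube of side $\rho\sigma$, $\rho\ge1$. We construct $K\le(\rho\sqrt L+L)^n$ soft pieces, with $L=O(\log(2\rho/\varepsilon))$, that certify a failure probability at most $1+\varepsilon$ times the best bound of *any* SBF. The same pieces serve all horizons and initial sets. Synthesis then reduces to one linear program with $K+2$ variables, $K$ drift constraints, and one constraint per initial state. Its coefficients are integrals, which we assume can be evaluated to a prescribed relative accuracy. We also prove two lower bounds for small $\varepsilon$. First, for each such $\varepsilon$ there is a system on which PWC-SBFs need $\Omega(1/\varepsilon)$ pieces, whatever the partition, while $O(\log^n(1/\varepsilon))$ soft pieces suffice. Second, for $24\sqrt{\log(2n/\varepsilon)}\le\rho\le1/\varepsilon$, our $K$ has the optimal order among linear templates in the mean of the next state that are chosen independently of the dynamics.

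## 1 Introduction

A safety-critical stochastic system is usually required to fail with very small probability over a long period of operation. Stochastic barrier functions (SBFs) [2–4] certify such requirements through a few inequalities on a single function. The quality of the certificate depends on the template in which this function is sought. When synthesis fails to reach the required probability, the user needs to know whether a richer template would succeed.

Mazouz, Mathiesen, Laurenti and Lahijanian [1] proposed piecewise constant (PWC) templates as an alternative to sum-of-squares [4] and neural [5] ones. Their main theorem [1, Theorem 2] reduces synthesis on a $K$-cell partition to a minimax problem, which they solve by a linear program (LP) with $\Theta(K^2)$ variables. The comparison with general SBFs [1, Proposition 1] concerns the limit $K\to\infty$ at a fixed horizon and has no rate. They close by asking how hard it is to synthesize barriers with non-constant pieces, and whether these give better guarantees.

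As an illustration, take their planar benchmark $\mathbf x_{k+1}=0.5\,\mathbf x_k+0.1\,\mathbf g_k$, with standard Gaussian $\mathbf g_k$, on a rectangle with two obstacles. Their bound is still changing at 24,336 cells, and its distance from the best SBF is unknown. For this system, our theorem guarantees a bound within a factor $1+10^{-2}$ of the best SBF with 1,739 pieces, and within $1+10^{-10}$ with 4,712 pieces, at every horizon.

In this paper, we keep the minimax problem and change what a piece is. We split the Gaussian noise into two halves and discretize the state *between* them. This point has noise on both sides, so restricting it to a lattice changes the transition density by an exponentially small relative error, however irregular the dynamics are. The resulting probability intervals are extremely narrow. A concave rescaling of the barrier then absorbs their width at a cost that does not depend on the horizon.

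In summary, the contributions are:

- An extension of the minimax synthesis theorem of [1] to soft partitions, for general stochastic systems (Theorem 2).
- For systems with an additive Gaussian component and a bounded safe set, a soft partition whose certified bound is within a factor $1+\varepsilon$ of that of every SBF, for all horizons. For a fixed system, its size is polylogarithmic in $1/\varepsilon$ (Theorem 4, the main result).
- Two computational methods, given the transition integrals:
  - a single LP with $K+2$ variables followed by a sort (Theorem 5), and
  - a time-varying certificate within a factor $1+\varepsilon$ of the true failure probability (Theorem 6).
- Lower bounds that separate soft from PWC templates exponentially, and that match our size for dynamics-independent linear templates in the range stated in the abstract (Theorem 7).

### 1.1 Related Work

The closest work is [1], together with its implementation [6]. Work [7] interprets SBFs and interval abstractions as approximations of one dynamic program, and [8] uses this view to obtain time-varying certificates. Converse theorems such as [9] concern the existence of certificates. Our question is how many variables a near-optimal certificate needs.

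For grid abstractions with Lipschitz kernels, the standard error bound is additive and proportional to the mesh times the horizon $N$ [7, 10]. Relative accuracy $\varepsilon$ at failure probability $r$ is then guaranteed with on the order of $(N/\varepsilon r)^n$ cells. Higher-order interpolation improves the exponent under smoothness assumptions [11], and [12] studies which uncertain abstractions converge at all. Work [13] exploits the analyticity of Gaussian noise to compute invariant measures in time polylogarithmic in the inverse accuracy. To our knowledge, no published synthesis method has a relative guarantee against all SBFs with a size that is independent of $N$ and polylogarithmic in $1/\varepsilon$.

Several of our tools come from elsewhere. Overlapping pieces and the exchange of factors in a factored kernel are known in reinforcement learning as soft aggregation [14] and stochastic factorization [15]. The lattice identity for Gaussians is the smoothing and convolution argument of lattice cryptography [16, 17]. For two fixed finite chains, relative perturbations of the transitions are known to have an effect controlled by the number of states, both for stationary laws [18] and at finite horizons [19]. Lemma 1 is a constructive version of this principle for barriers, in which the perturbation may change at every step. The extreme-point argument in Theorem 7 is classical in the theory of $n$-widths [20].

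## 2 Problem Formulation

We study the system
$$\mathbf x_{k+1}=f(\mathbf x_k,\mathbf v_k)+\sigma\mathbf g_k \tag{1}$$
in $\mathbb R^n$. Here $f$ is Borel, the $\mathbf v_k$ are i.i.d. with an arbitrary law, and the $\mathbf g_k$ are i.i.d. standard Gaussian vectors independent of them. The case $\sigma=0$ contains the model of [1]. Our size bound requires $\sigma>0$. This covers Gaussian noise with any state-dependent covariance $\Sigma(x)\succeq\sigma^2I$, finite mixtures of nondegenerate Gaussians, and all benchmarks of [1].

Let $T(\cdot\mid x)$ be the transition kernel, and write $TY(x)=\int Y(y)\,T(dy\mid x)$.

**Definition 1 (Failure Probability).** Let $X_s$ be a bounded Borel safe set, $X_u=\mathbb R^n\setminus X_s$, and $\emptyset\ne X_0\subseteq X_s$. Let $V_k(x)$ be the probability that System (1), started at $x$, visits $X_u$ at some time in $\{0,\dots,k\}$. The *failure probability* at horizon $N\ge1$ is $r_N=\sup_{x\in X_0}V_N(x)$.

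The safety probability of [1] is $1-r_N$. Let $\mathcal F$ be the set of Borel functions $\mathbb R^n\to[0,1]$ that equal $1$ on $X_u$. Then $V_k\in\mathcal F$, $V_k\le V_{k+1}$, and $V_{k+1}=TV_k$ on $X_s$.

**Problem 1 (Near-Optimal Certificate).** Given $\varepsilon\in(0,1]$, find a small template such that, for every $X_0$ and $N$, synthesis over it certifies an upper bound on $r_N$ that is at most $1+\varepsilon$ times the best bound given by any SBF.

**Approach overview.** Section 3 recalls SBFs and the minimax problem of [1]. Section 4 extends that problem to soft partitions. Section 5 shows that narrow intervals imply near-optimality, and constructs small soft partitions with narrow intervals. Section 6 proves the lower bounds.

Throughout, $a\approx_\alpha b$ means $e^{-\alpha}b\le a\le e^{\alpha}b$. Inequalities and scalar functions act entrywise on vectors. Constants in $O(\cdot)$ may depend on $n$.

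## 3 Stochastic Barrier Functions

A Borel function $B:\mathbb R^n\to[0,\infty)$ is an *SBF with constants* $\eta,\beta\ge0$ if
$$B\ge1\ \text{on }X_u,\qquad B\le\eta\ \text{on }X_0,\qquad TB\le B+\beta\ \text{on }X_s. \tag{2}$$
Induction gives $V_k\le B+k\beta$, and hence the standard bound.

**Theorem 1 ([2], [7, Theorem 2]).** *Conditions (2) imply $r_N\le\eta+N\beta$.*

The benchmark in Problem 1 is therefore
$$U_N=\inf\{\eta+N\beta:\ \text{some Borel }B\ge0\text{ satisfies (2)}\}\le1 .$$
This infimum includes all polynomial, neural and piecewise SBFs. Replacing $B$ by $\min(B,1)$ preserves (2), so it may be taken over $B\in\mathcal F$.

In [1, Theorem 2], $X_s$ is partitioned into cells $X_1,\dots,X_K$, and $B=b_i$ on $X_i$. Interval bounds define a polytope $\mathcal P_i$ containing the vector $(T(X_1\mid x),\dots,T(X_K\mid x),T(X_u\mid x))$ for every $x\in X_i$. With $\bar b=(b,1)$, one minimizes $\eta+N\beta$ over $b\ge0$, subject to $b_i\le\eta$ for the cells that meet $X_0$ and to $\max_{p\in\mathcal P_i}p\cdot\bar b\le b_i+\beta$ for all $i$.

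## 4 Soft Piecewise Stochastic Barrier Functions

We now let a state belong to several pieces, each of which carries a part of its outgoing kernel.

**Definition 2 (Soft Partition).** A *soft partition* consists of Borel functions $\varphi_1,\dots,\varphi_K:\mathbb R^n\to[0,1]$, vanishing on $X_u$ but not identically, and probability kernels $T_1,\dots,T_K$ such that
$$\sum_{i=1}^K\varphi_i(x)\,T_i(\cdot\mid x)\le T(\cdot\mid x)\qquad\forall x\in X_s. \tag{3}$$
It is a *look-ahead* partition if every $T_i(\cdot\mid x)$ is concentrated on $X_s$.

Put $\varphi_u=1-\sum_i\varphi_i$ and $\varphi=(\varphi_1,\dots,\varphi_K,\varphi_u)$, and define the probability vectors
$$p_i(x)=\int\varphi(y)\,T_i(dy\mid x).$$
For each $i$, fix a compact set $\mathcal P_i$ of probability vectors that contains $p_i(x)$ whenever $\varphi_i(x)>0$.

**Theorem 2 (Soft Piecewise SBF).** *Suppose $b\in[0,1]^K$ and $\eta,\beta\ge0$ satisfy*
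$$\varphi(x)\cdot\bar b\le\eta\qquad\forall x\in X_0, \tag{4a}$$
$$\max_{p\in\mathcal P_i}p\cdot\bar b\le b_i+\beta\qquad\forall i\in\{1,\dots,K\}. \tag{4b}$$
*Then $B=\varphi\cdot\bar b$ is an SBF with constants $\eta,\beta$. For a look-ahead partition, moreover,*
$$r_N\le\eta+(N-1)\beta. \tag{5}$$

*Proof.* We have $B\in\mathcal F$, and $B\le\eta$ on $X_0$. For $x\in X_s$, the difference of the two sides of (3) is a nonnegative measure of mass $\varphi_u(x)$. Since $B\le1$ and $T_iB(x)=p_i(x)\cdot\bar b$,
$$TB(x)\le\sum_i\varphi_i(x)\max_{p\in\mathcal P_i}p\cdot\bar b+\varphi_u(x). \tag{6}$$
By (4b), the right side is at most $B(x)+\beta$.

For a look-ahead partition, evaluating (3) on the set $X_s$ gives $\varphi_u(x)\ge T(X_u\mid x)$. Hence $B\ge V_1$, and induction gives $V_k\le B+(k-1)\beta$. ∎

The choice $\varphi_i=\mathbf 1_{X_i}$ and $T_i=T$ recovers the constraints of [1, Theorem 2].

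## 5 Soft Piecewise SBF Synthesis

For a look-ahead partition, the synthesis problem is
$$\widehat U_N=\min\{\eta+(N-1)\beta:\ b\in[0,1]^K,\ \eta,\beta\ge0,\ \text{(4a), (4b)}\}. \tag{7}$$
We first bound its distance from $U_N$, then construct the partition, and finally discuss computation.

### 5.1 Optimality among All SBFs

**Definition 3 (Width).** A look-ahead partition with sets $\mathcal P_i$ has *width* $\delta$ if $p\approx_\delta q$ for all $i$ and all $p,q\in\mathcal P_i$, and $\varphi_u(x)\le e^\delta T(X_u\mid x)$ on $X_s$.

Fix such a partition. The first lemma turns a vector that satisfies the drift constraint for *some* element of each $\mathcal P_i$ into one that satisfies it for *all* elements. For a nonnegative vector $m$ and $t\ge0$, define
$$\psi_m(t)=\int_0^t\exp\big(2\delta\,\#\{j\in\{1,\dots,K\}:m_j>s\}\big)\,ds .$$
This function is nondecreasing in $t$ and in $m$, and $t\le\psi_m(t)\le e^{2K\delta}t$.

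**Lemma 1 (Concave Rescaling).** *Let $d\in[0,\infty)^{K+1}$.*

*(i) For all $i$ and $p,q\in\mathcal P_i$,*
$$q\cdot\psi_m(d)\le\psi_m(m_i)+e^{2K\delta}\max(0,\ p\cdot d-m_i).$$

*(ii) Suppose $d_u=1$, $\beta\ge0$, and each $\mathcal P_i$ contains some $p$ with $p\cdot d\le d_i+\beta$. Then $b_i=\min(1,\psi_d(d_i))$ satisfies (4b) with $e^{2K\delta}\beta$ in place of $\beta$, and $\bar b\le e^{2K\delta}d$.*

*Proof.* (i) Let $\kappa=\exp(2\delta\,\#\{j:m_j>m_i\})\le e^{2(K-1)\delta}$, where $j$ ranges over $\{1,\dots,K\}$. The integrand of $\psi_m$ is at most $\kappa$ for $s\ge m_i$, and at least $e^{2\delta}\kappa$ for $s<m_i$. Use $q_j\le e^\delta p_j$ when $d_j\ge m_i$, and $q_j\ge e^{-\delta}p_j$ when $d_j<m_i$. In both cases,
$$q_j\big(\psi_m(d_j)-\psi_m(m_i)\big)\le e^\delta\kappa\,p_j\,(d_j-m_i).$$
Summing over $j\in\{1,\dots,K,u\}$ proves (i).

(ii) Since $\psi_d(1)\ge1$, we have $\bar b\le\psi_d(d)\le e^{2K\delta}d$. By (i) with $m=d$, every $q\in\mathcal P_i$ satisfies
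$$q\cdot\bar b\le\min\big(1,\ \psi_d(d_i)+e^{2K\delta}\beta\big)\le b_i+e^{2K\delta}\beta.\qquad∎$$

The second lemma produces such a vector from an arbitrary barrier. For $Y\in\mathcal F$, define $d(Y)$ by
$$d_j(Y)=e^\delta\inf\{T_jY(x):\varphi_j(x)>0\},\qquad d_u(Y)=1 .$$

**Lemma 2 (Averaging).** *For $Y\in\mathcal F$, we have $\varphi\cdot d(Y)\le e^\delta\,TY$ on $X_s$. If also $Y'\in\mathcal F$ and $TY\le Y'+\beta$ on $X_s$, then each $\mathcal P_i$ contains some $p$ with $p\cdot d(Y)\le d_i(Y')+e^\delta\beta$.*

*Proof.* The left side of (3) is concentrated on $X_s$, and $Y=1$ on $X_u$. Therefore, for $x\in X_s$,
$$\varphi(x)\cdot d(Y)\le e^\delta\Big(\sum_j\varphi_j(x)T_jY(x)+T(X_u\mid x)\Big)\le e^\delta\,TY(x).$$
Under the second hypothesis, this gives $\varphi\cdot d(Y)\le e^\delta(Y'+\beta)$ on $X_s$. Integrating against $T_i(\cdot\mid x)$ yields
$$p_i(x)\cdot d(Y)\le e^\delta\,T_iY'(x)+e^\delta\beta .$$
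Take the infimum over $x$ with $\varphi_i(x)>0$, and use the compactness of $\mathcal P_i$. ∎

**Theorem 3 (Horizon-Free Optimality).** *For a look-ahead partition with $K$ pieces and width $\delta$, and for every $X_0$ and $N\ge1$,*
$$r_N\le\widehat U_N\le e^{(2K+1)\delta}\,U_N .$$

*Proof.* The first inequality is (5). Let $B\in\mathcal F$ be an SBF with constants $\eta,\beta$, and put $\Gamma=e^{(2K+1)\delta}$. Apply Lemma 2 with $Y=Y'=B$, and then Lemma 1(ii) with $d=d(B)$. We obtain $b$ satisfying (4b) with $\Gamma\beta$ in place of $\beta$. On $X_0$,
$$\varphi\cdot\bar b\le e^{2K\delta}\,\varphi\cdot d(B)\le\Gamma\,TB\le\Gamma(\eta+\beta).$$
Hence $\widehat U_N\le\Gamma(\eta+\beta)+(N-1)\Gamma\beta=\Gamma(\eta+N\beta)$. ∎

The step saved in (5) pays for the extra $\beta$ in the initial constraint. If one uses the objective $\eta+N\beta$ in (7) instead, the same proof gives the factor $\Gamma(1+1/N)$.

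### 5.2 Construction of the Soft Partition

Theorem 3 is useful when $\delta$ is much smaller than $1/K$. We obtain such widths from nonnegative factorizations of the transition density. For a nonnegative function $\nu$, write $\nu(X)=\int_X\nu(y)\,dy$.

**Lemma 3 (Factorization).** *Let $T(\cdot\mid x)$ have a jointly Borel density $t(y\mid x)$, and let $\alpha\le1/10$. Suppose that*
$$t(y\mid x)\approx_\alpha\sum_{j\ge1}a_j(x)\nu_j(y)\qquad\forall x\in X_s,\ y\in\mathbb R^n,$$
*where $a_j,\nu_j\ge0$ are Borel, each $\nu_j$ is integrable, and $\nu_j(X_s)\le\frac\alpha2\nu_j(X_u)$ for $j>K$. Discard the indices $j\le K$ with $a_j\equiv0$ or $\nu_j(X_s)=0$. For the others, define*
$$\tilde\varphi_j(x)=a_j(x)\nu_j(X_s),\qquad\tilde\varphi_u(x)=T(X_u\mid x),\qquad\tilde p_i=\frac1{\nu_i(X_s)}\int_{X_s}\tilde\varphi(y)\,\nu_i(y)\,dy. \tag{8}$$
*Then there is a look-ahead partition with at most $K$ pieces such that $\varphi\approx_\alpha\tilde\varphi$ on $X_s$ and $p_i(x)\approx_{3\alpha}\tilde p_i$. For any computed values $\hat p_i\approx_\alpha\tilde p_i$, the interval sets*
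$$\mathcal P_i=\{\text{probability vectors }p:\ p\approx_{4\alpha}\hat p_i\}$$
*give it width $8\alpha$.*

*Proof.* Write $t(y\mid x)=\lambda(x,y)\sum_ja_j(x)\nu_j(y)$ with $\lambda\approx_\alpha1$. For each retained $j\le K$ and $x\in X_s$, set
$$\varphi_j(x)=a_j(x)\int_{X_s}\lambda(x,y)\nu_j(y)\,dy .$$
Let $T_j(\cdot\mid x)$ be the probability measure with density proportional to $\mathbf 1_{X_s}\lambda(x,\cdot)\nu_j$. Then (3) holds, and $\varphi_j\approx_\alpha\tilde\varphi_j$. Furthermore,
$$0\le\varphi_u(x)-T(X_u\mid x)\le e^\alpha\sum_{j>K}a_j(x)\nu_j(X_s)\le\tfrac\alpha2e^{2\alpha}\,T(X_u\mid x)\le\alpha\,T(X_u\mid x).$$
Thus $\varphi_u\approx_\alpha\tilde\varphi_u$ as well. The density of $T_i(\cdot\mid x)$ is within a factor $e^{2\alpha}$ of $\mathbf 1_{X_s}\nu_i/\nu_i(X_s)$, so $p_i(x)\approx_{3\alpha}\tilde p_i$. Hence $p_i(x)\in\mathcal P_i$, and any two elements of $\mathcal P_i$ agree within a factor $e^{8\alpha}$. ∎

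Now let $\sigma>0$. Enclose $X_s$ in an axis-parallel box with side lengths $\rho_1\sigma,\dots,\rho_n\sigma$, and put $\rho=\max(1,\rho_1,\dots,\rho_n)$. For $L\ge5$, enlarge the box by $\sigma\sqrt L$ on every side. Let $\Lambda$ be the set of points of the lattice $\sigma h\mathbb Z^n$ in the enlarged box, where $h=\pi/\sqrt{2L}$. Then
$$1\le|\Lambda|\le\prod_{i=1}^n\Big\lfloor1+\frac{\sqrt{2L}}{\pi}\big(\rho_i+2\sqrt L\big)\Big\rfloor\le(\rho\sqrt L+L)^n. \tag{9}$$

**Theorem 4 (Near-Optimal Synthesis).** *Consider System (1) with $\sigma>0$ and Borel $f$, and let $\varepsilon\in(0,1]$. Choose $L\ge5$ such that*
$$e^L\ge300\,n\,|\Lambda|/\varepsilon. \tag{10}$$
*This is possible with $L=O(\log(2\rho/\varepsilon))$. Then there is a look-ahead partition with $K\le|\Lambda|\le(\rho\sqrt L+L)^n$ pieces and interval sets $\mathcal P_i$ whose width satisfies $e^{(4K+2)\delta}\le1+\varepsilon$. In particular, for every $X_0\subseteq X_s$ and every $N\ge1$, Problem (7) yields an SBF that certifies*
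$$r_N\le\widehat U_N\le(1+\varepsilon)\,U_N .$$

*Proof.* The claim about $L$ follows from (9). Rescale so that $\sigma=1$, and let $\gamma_s$ be the density of $\mathcal N(0,sI)$. Completing the square gives
$$\gamma_{1/2}(w-z)\,\gamma_{1/2}(y-w)=\gamma_1(y-z)\,\gamma_{1/4}\Big(w-\frac{y+z}2\Big). \tag{11}$$
Since $\pi^2/(2h^2)=L$, Poisson summation gives, for every $c\in\mathbb R^n$,
$$h^n\sum_{w\in h\mathbb Z^n}\gamma_{1/4}(w-c)=\prod_{i=1}^n\Big(1+2\sum_{l\ge1}e^{-Ll^2}\cos\frac{2\pi lc_i}{h}\Big). \tag{12}$$
For $L\ge5$, each factor differs from $1$ by at most $2.01e^{-L}$, so its logarithm is at most $3e^{-L}$ in absolute value. The product is therefore $\approx_\alpha1$ with $\alpha=3ne^{-L}$. By (10), $\alpha\le1/100$.

For $w\in h\mathbb Z^n$, define
$$a_w(x)=h^n\,\mathbb E\,\gamma_{1/2}\big(w-f(x,\mathbf v)\big),\qquad\nu_w(y)=\gamma_{1/2}(y-w).$$
Multiply (11) by $h^n$, sum over $w$, apply (12), and average over $z=f(x,\mathbf v)$. This gives
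$$\sum_wa_w(x)\nu_w(y)\approx_\alpha\mathbb E\,\gamma_1\big(y-f(x,\mathbf v)\big)=t(y\mid x)$$
for all $x$ and $y$, with no regularity required of $f$.

If $w\notin\Lambda$, then in some coordinate $w$ is farther than $\sqrt L$ from the box containing $X_s$. The Gaussian tail bound gives $\nu_w(X_s)\le e^{-L}/2$, and so $\nu_w(X_s)\le\frac\alpha2\nu_w(X_u)$. Lemma 3 now provides a partition with $K\le|\Lambda|$ and width $\delta=24ne^{-L}$. By (10),
$$(4K+2)\delta\le144\,n\,|\Lambda|\,e^{-L}\le\varepsilon/2\le\log(1+\varepsilon).$$
The last assertion follows from Theorem 3. ∎

With slightly more pieces, the result extends to other smooth noise laws, such as the Student and logistic distributions.

**Proposition 1 (Analytic Noise).** *In (1), replace $\sigma\mathbf g_k$ by noise with a positive density $\theta$. Suppose that $\theta$ extends holomorphically to a neighborhood of $\{|\operatorname{Im}\zeta|_\infty\le\sigma\}$, and that $|\theta(y-\zeta)|\le C\theta(y)$ for all real $y$ and complex $\zeta$ with $|\zeta|_\infty\le\sigma$. Suppose also that, for $x\in X_s$, $f$ takes values in a cube of side $\rho\sigma$, $\rho\ge1$. Then the conclusions of Theorem 4 hold with $K=O\big((\rho\log(2\rho/\varepsilon))^n\big)$, where the constant depends on $n$ and $C$.*

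*Proof.* Let $\sigma=1$, and fix $s\in(0,1/2]$ with $C((1-s)^{-n}-1)\le1/2$. Cover the range of $f$ by $O(\rho^n)$ disjoint cubes of side $2s$. On the cube with center $z_0$, write $z=z_0+s\zeta$ with $\zeta\in[-1,1]^n$. Taylor expansion and Cauchy's estimates give
$$\theta(y-z)=\sum_{k\in\mathbb N_0^n}\zeta^kc_k(y),\qquad c_0(y)=\theta(y-z_0),\qquad|c_k|\le Cs^{|k|}c_0 .$$
Thus $\sum_{k\ne0}|c_k|\le c_0/2$, and $\theta(y-z)\ge c_0(y)/2$. For an integer $L$, keeping only the terms with $\max_ik_i<L$ causes a relative error $O(2^{-L})$. With sums over the retained $k\ne0$, the truncated series equals
$$\Big(c_0-\sum_k|c_k|\Big)+\sum_k\Big[(1+\zeta^k)\max(c_k,0)+(1-\zeta^k)\max(-c_k,0)\Big].$$
Every term is a nonnegative function of $z$ times a nonnegative integrable function of $y$. Multiply by the indicator of the cube, sum over the cubes, and average over $z=f(x,\mathbf v)$. Lemma 3 applies with $K=O((\rho L)^n)$ and $\alpha=O(2^{-L})$. Some $L=O(\log(2\rho/\varepsilon))$ then gives $8\alpha(4K+2)\le\varepsilon/2$. ∎

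### 5.3 Computation of Soft Piecewise SBFs

Constraints (4b) have the same interval form as those of [1]. When the width is small, however, the inner maximization can be removed altogether.

#### 5.3.1 A Single Linear Program

**Theorem 5 (Single LP).** *Consider a look-ahead partition of width $\delta$, and fix any $p_i^\circ\in\mathcal P_i$. Let $(c,\eta,\beta)$ solve (7) with each $\mathcal P_i$ replaced by $\{p_i^\circ\}$, and put $b_i=\min(1,\psi_c(c_i))$. Then $\varphi\cdot\bar b$ is an SBF that certifies*
$$r_N\le e^{2K\delta}\big(\eta+(N-1)\beta\big)\le e^{(4K+1)\delta}\,U_N .$$

*Proof.* By Lemma 1(ii) with $d=\bar c$, the triple $(b,e^{2K\delta}\eta,e^{2K\delta}\beta)$ satisfies (4a) and (4b). Theorem 2 gives the SBF property and the first inequality. The LP is a relaxation of (7), so $\eta+(N-1)\beta\le\widehat U_N$. Theorem 3 gives the second inequality. ∎

The functions $\varphi$ need not be evaluated exactly. In (4a), they can be replaced by any upper bounds that are at most $e^\delta\varphi$, such as $e^\alpha\tilde\varphi$. This preserves soundness and costs one more factor $e^\delta$. For the partition of Theorem 4, the total factor $e^{(4K+2)\delta}$ is still at most $1+\varepsilon$.

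**Computational Complexity.** The LP has $K+2$ variables, and $b$ is obtained from $c$ by sorting. Besides bounds on the variables, there are $K$ drift constraints and one constraint per initial state. If $X_0$ is infinite, (4a) is a semi-infinite constraint, and checking it requires maximizing $\tilde\varphi\cdot\bar c$ over $X_0$. The coefficients (8) are computed once for all $N$ and $X_0$, to a relative accuracy of order $\varepsilon/|\Lambda|$. For piecewise affine dynamics with polyhedral sets and additive Gaussian noise, they are Gaussian integrals over polyhedra. The costs of this maximization and of the integration depend on $f$, and we do not bound them here.

#### 5.3.2 Time-Varying Certificates

The optimum $U_N$ can exceed $r_N$, because a single SBF uses the same $\beta$ everywhere [7]. The robust value iteration used for interval abstractions [7] removes this gap on the same soft partition.

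**Theorem 6 (Time-Varying Certificate).** *Consider a look-ahead partition of width $\delta$. Let $b^1=0$, $b_i^{k+1}=\max_{p\in\mathcal P_i}p\cdot\bar b^k$, and $B_k=\varphi\cdot\bar b^k$. Then*
$$V_k\le B_k\le e^{(2K+1)\delta}\,V_k\qquad\text{on }X_s,\text{ for all }k\ge1 .$$
*For the partition of Theorem 4, the factor is at most $1+\varepsilon$.*

*Proof.* We have $B_1=\varphi_u\ge V_1$, and (6) gives $TB_k\le B_{k+1}$ on $X_s$. The lower bound follows by induction.

For the upper bound, let $d^k=d(V_{k-1})$. Since $V_k$ is nondecreasing in $k$, so is $d^k$. We claim that $\bar b^k\le\psi_{d^k}(d^k)$. This is immediate for $k=1$, and for the coordinate $u$ at every $k$. If it holds for $k$, then $\bar b^k\le\psi_{d^{k+1}}(d^k)$ by monotonicity. Lemma 2, with $Y=V_{k-1}$, $Y'=V_k$ and $\beta=0$, provides $p\in\mathcal P_i$ with $p\cdot d^k\le d_i^{k+1}$. Lemma 1(i), with $m=d^{k+1}$, then gives $b_i^{k+1}\le\psi_{d^{k+1}}(d_i^{k+1})$, proving the claim. Finally, Lemma 2 gives
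$$B_k\le e^{2K\delta}\,\varphi\cdot d^k\le e^{(2K+1)\delta}\,TV_{k-1}=e^{(2K+1)\delta}\,V_k\quad\text{on }X_s.\qquad∎$$

## 6 Evaluations

We evaluate the size of the construction analytically. No numerical experiments are reported.

### 6.1 2D Linear System

The planar benchmark of [1] has $\sigma=0.1$ and $X_s\subseteq[-1,0.5]\times[-0.5,0.5]$, so $(\rho_1,\rho_2)=(15,10)$. Equations (9) and (10) give the following sizes.

| Relative accuracy $\varepsilon$ | $L$ | Pieces $K$ (at most) |
|---|---|---|
| $10^{-2}$ | 19 | $47\times37=1{,}739$ |
| $10^{-6}$ | 29 | $63\times51=3{,}213$ |
| $10^{-10}$ | 38 | $76\times62=4{,}712$ |

These numbers remain valid if the obstacles, the initial set, the horizon or the map $f$ are changed.

### 6.2 Lower Bounds on the Template Size

Consider systems $\mathbf x_{k+1}=f(\mathbf x_k)+\mathbf g_k$ with Borel $f$. For these, the barrier of Theorem 4 has the form $G\circ f$ on $X_s$. The function $G$ lies in a linear space of dimension at most $K+1$ that does not depend on $f$.

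Call an SBF *$\varepsilon$-optimal* if $\eta+(N-1)\beta\le(1+\varepsilon)U_N$. This is weaker than the same requirement on $\eta+N\beta$, so the bounds below apply to both objectives.

**Theorem 7 (Lower Bounds).** *For each $n$ there are $c_n,\varepsilon_n>0$ with the following property. Let $0<\varepsilon\le\varepsilon_n$ and $\rho\ge24\sqrt{\log(2n/\varepsilon)}$. Take*
$$X_s=[-\rho/2,\rho/2]^n,\qquad X_0=\{-(\rho/3)e_1\},\qquad N=\lceil1/\varepsilon\rceil+1 .$$

*(a) For some $f$, every $\varepsilon$-optimal SBF takes at least $1/(1000\varepsilon)$ distinct values on $X_s$.*

*(b) Let $\mathcal G$ be a linear space of Borel functions on $\mathbb R^n$. Suppose that, for every $f$, some $\varepsilon$-optimal SBF equals $G\circ f$ on $X_s$ with $G\in\mathcal G$. Then $\dim\mathcal G\ge c_n\big(\rho\sqrt{\log(1/\varepsilon)}\big)^n$.*

*Proof.* We build a family of systems in which every $\varepsilon$-optimal SBF must approximate a prescribed function, and then choose this function in two ways. Assume $\varepsilon\le1/12$. Put $\ell=\rho/12$ and $\tau=\Pr[|\mathbf g|_\infty\ge\ell]$, so that $\tau\le2ne^{-\ell^2/2}\le\varepsilon^2$.

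*The systems.* Divide $X_s$ by its first coordinate into three slabs:
$$S=\{x_1<-2\ell\},\qquad W=\{|x_1|\le2\ell\},\qquad Z=\{x_1>2\ell\}.$$
The initial state is $x^0=-4\ell e_1\in S$. Let $\Phi$ be the standard normal distribution function, and define $F(x)_i=\ell\,(2\Phi(x_i-x_i^0)-1)$. The map $F$ is a homeomorphism onto $Q=(-\ell,\ell)^n$. It sends $\mathcal N(x^0,I)$ to the uniform probability measure $\omega$ on $Q$.

Given a continuous $A:\mathbb R^n\to[1/4,3/4]$, put $\bar A=\gamma_1*A$ and $\mu=\int\bar A\,d\omega$. Define $f$ and a function $B^\circ\in\mathcal F$ by the table.

| | $x=x^0$ | $x\in S\setminus\{x^0\}$ | $x\in W$ | $x\in Z$ |
|---|---|---|---|---|
| $f(x)$ | $x^0$ | $F(x)$ | $(6\ell+\Phi^{-1}(A(x)))e_1$ | $4\ell e_1$ |
| $B^\circ(x)$ | $\mu$ | $\bar A(F(x))$ | $A(x)$ | $0$ |

If $|\mathbf g|_\infty<\ell$, the system moves from $x^0$ into $S$, from $S\setminus\{x^0\}$ into $W$, and from $Z$ into $Z$. From $x\in W$, the next first coordinate exceeds $6\ell$ with probability $A(x)$. If it does not, and $|\mathbf g|_\infty<\ell$, the next state is in $Z$. Hence $TB^\circ\le B^\circ+\tau$ on $X_s$, and
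$$U_N\le\mu+N\tau\le\mu+2\varepsilon .$$

*Near-optimal barriers approximate $\bar A$.* Let $B$ be $\varepsilon$-optimal. Since $U_N\le1$, we have $\eta+(N-1)\beta\le\mu+3\varepsilon\le1$, and so $\beta\le\varepsilon$. On $W$, Conditions (2) give $B\ge A-\beta$. Applying them again on $S\setminus\{x^0\}$ gives
$$B\ge\bar A\circ F-\tau-2\beta\ge\bar A\circ F-3\varepsilon .$$
Let $Q'=F(S\setminus\{x^0\})$. This set does not depend on $A$, and $\omega(Q')\ge1-\tau$. Conditions (2) at $x^0$ give
$$\int_{Q'}B\circ F^{-1}\,d\omega\le\eta+\beta\le\mu+3\varepsilon\le\int_{Q'}\bar A\,d\omega+4\varepsilon .$$
Thus, on $Q'$, the function $B\circ F^{-1}-\bar A$ is at least $-3\varepsilon$ and has integral at most $4\varepsilon$. Consequently,
$$\int_{Q'}\big|B\circ F^{-1}-\bar A\big|\,d\omega\le10\varepsilon. \tag{13}$$

*Part (a).* Take $A(y)=\frac12+\frac14\cos(\pi y_1/\ell)$. Then $\bar A(z)=\frac12+s\cos(\pi z_1/\ell)$, where $s=\frac14e^{-\pi^2/(2\ell^2)}\ge\frac16$. Under $\omega$, the cosine lies in $[-1/\sqrt2,1/\sqrt2]$ with probability $1/2$, and its density there is at most $\sqrt2/\pi$.

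Suppose $B$ takes $J$ values on $X_s$. The part of this event on which $\bar A$ is within $1/(24J)$ of one of these values has measure at most $\sqrt2/(12\pi s)<1/4$. The integral in (13) is therefore at least $(1/4-\tau)/(24J)\ge1/(100J)$. Hence $J\ge1/(1000\varepsilon)$.

*Part (b).* Let $M=\lfloor(\ell/\pi)\sqrt{\log(1/\varepsilon)/n}\rfloor$ and $D=M^n$. For small $\varepsilon_n$, we have $M\ge4$. The normalized Fejér kernel
$$\chi(t)=\frac1M\sum_{|l|<M}\Big(1-\frac{|l|}M\Big)e^{\mathrm i\pi lt/\ell}$$
is nonnegative, and its translates by $2\ell k/M$, $0\le k<M$, sum to $1$. For $\xi\in[-1,1]^D$, indexed by $k\in\{0,\dots,M-1\}^n$, put
$$H_\xi(z)=\sum_k\xi_k\prod_{i=1}^n\chi(z_i-2\ell k_i/M).$$
Then $|H_\xi|\le1$. For $|l|_\infty<M$, the Fourier coefficient of $H_\xi$ at $l$ is $\hat\xi(l)\prod_i(1-|l_i|/M)$, where $\hat\xi(l)=D^{-1}\sum_k\xi_ke^{-2\pi\mathrm i\,l\cdot k/M}$. In each coordinate, the squared weights in a residue class modulo $M$ sum to at least $1/2$. Parseval's identity therefore gives
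$$\int H_\xi^2\,d\omega\ge2^{-n}|\xi|_2^2/D. \tag{14}$$

Let $\Delta$ be the Laplacian. By Bernstein's inequality, it has sup-norm operator norm at most $n(\pi M/\ell)^2\le\log(1/\varepsilon)$ on trigonometric polynomials with these frequencies. Summing the exponential series gives $|e^{-\Delta/2}H_\xi|\le\varepsilon^{-1/2}$. Hence
$$A=\tfrac12+\tfrac{\sqrt\varepsilon}4\,e^{-\Delta/2}H_\xi$$
takes values in $[1/4,3/4]$, and $\bar A=\frac12+\frac{\sqrt\varepsilon}4H_\xi$.

Suppose that $\dim\mathcal G+1\le D/2$. Require $\int_{Q'}H_\xi G\,d\omega=0$ for $G=1$ and for every $G\in\mathcal G$ that is integrable on $Q'$. These are at most $D/2$ independent homogeneous linear conditions on $\xi$. An extreme point of their solution set in $[-1,1]^D$ has at least $D/2$ coordinates equal to $\pm1$. Take this $\xi$, the corresponding system, and an $\varepsilon$-optimal SBF equal to $G\circ f$ on $X_s$. By (13), $G$ is integrable on $Q'$. Combining (13) and (14),
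$$10\varepsilon\ge\int_{Q'}(\bar A-G)H_\xi\,d\omega=\frac{\sqrt\varepsilon}4\int_{Q'}H_\xi^2\,d\omega\ge\frac{\sqrt\varepsilon}4\big(2^{-n-1}-\varepsilon^2\big).$$
This is false for sufficiently small $\varepsilon_n$. Thus $\dim\mathcal G>M^n/2-1\ge M^n/4$, which proves (b). ∎

Taking $\rho=24\sqrt{\log(2n/\varepsilon)}$ in part (a) gives a system on which PWC-SBFs need $\Omega(1/\varepsilon)$ pieces. This holds even with an adapted partition and exact transition probabilities. On the same system, Theorem 4 uses $O(\log^n(1/\varepsilon))$ pieces.

If $24\sqrt{\log(2n/\varepsilon)}\le\rho\le1/\varepsilon$, then Theorem 4 gives $K=O\big((\rho\sqrt{\log(1/\varepsilon)})^n\big)$. This matches part (b) up to a factor depending only on $n$.

## 7 Conclusion

We extended the minimax synthesis of [1] from hard to soft partitions. For Borel dynamics with an additive Gaussian component and a bounded safe set, one soft partition certifies a bound within a factor $1+\varepsilon$ of the best SBF at every horizon. Its size is polylogarithmic in $1/\varepsilon$ for a fixed system. Once the transition integrals are available, synthesis is a linear program in $K+2$ variables. For this class of systems, non-constant barriers can thus be exponentially more compact than PWC ones while their synthesis remains linear.

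Several questions remain. The size is exponential in the dimension, and Theorem 7(b) shows that avoiding this requires more structure or a different kind of template. We do not know whether $\log(2\rho/\varepsilon)$ in Theorem 4 can be replaced by $\log(2/\varepsilon)$. Noise with bounded support is covered by neither construction. Finally, an implementation will need certified integration for (8) and an efficient treatment of infinite initial sets.
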